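\documentclass[onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator*{\argmax}{argmax}

\title{State Augmentation Without Planning:\\ Solving the Complete Monitoring Problem at Any Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State augmented constrained reinforcement learning meets long-run requirements by running dual dynamics online and acting with a policy that maximizes the long-run average Lagrangian. We ask how far ahead this policy must look. For monitoring problems that prescribe the fraction of time spent in every state, one step is enough. If the dual step sizes are inversely proportional to the requirements, then a policy that is optimal for any discount factor, including zero, meets every achievable specification almost surely in every finite communicating Markov decision process. Under strict feasibility, the expected cumulative violation is bounded and the optimality loss vanishes with the step size. The result is sharp: any other step sizes can fail, and so can any nongeometric weighting of the future. In particular, looking one step ahead always works, whereas looking two steps ahead does not. For unachievable specifications on a graph, the visit frequencies of the one-step agent approach the equilibrium prices of a linear exchange market.
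\end{abstract}

\section{Introduction}

A requirement on long-run behavior appears to call for long-run planning. An agent that must visit each location with a prescribed frequency cannot, one would think, choose its next move without considering where that move eventually leads. Algorithms for constrained reinforcement learning (CRL) reflect this view. They price the requirements with Lagrange multipliers and solve a long-horizon problem at those prices.

Calvo-Fullana, Paternain, Chamon and Ribeiro \cite{acrl} showed, using a \emph{monitoring problem}, that fixed prices need not induce the desired behavior. Their algorithm, A-CRL, makes the multipliers part of the state and keeps updating them during execution. Its guarantees assume an exact maximizer of the average Lagrangian for every multiplier, and epochs long enough to observe the steady state of that maximizer. Their main experiment, however, trains on rollouts of twenty steps and updates the multipliers after every step. This raises the question of how much planning a state augmented agent needs. There is an evident obstacle to doing with less:
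\begin{description}
\item[(O1)] A short-sighted policy can be far from maximizing the average Lagrangian. The multiplier update is then no longer a subgradient step on the dual function.
\end{description}
The monitoring problem has a feature that works in the opposite direction. Call it \emph{complete} if every state is a monitored region and the required fractions of time add up to one.
\begin{description}
\item[(O2)] In complete monitoring the multiplier is a function of the state, so it is able to represent a value function.
\end{description}
The dual dynamics only count visits, and it is not apparent that they would find that value function. Our main result is that they do the work of the planner:
\begin{description}
\item[(C1)] With step sizes inversely proportional to the requirements, complete monitoring is solved by policies that are optimal for \emph{any} discount factor $\gamma\in[0,1)$. No epochs or mixing assumptions are needed (Theorem~\ref{thm:main}). A smoothed one-step agent succeeds in polynomial time (Theorem~\ref{thm:finite}).
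\item[(C2)] These step sizes and geometric discounting are both necessary (Theorem~\ref{thm:sharp}). Completeness cannot be dropped either (Example~\ref{ex:partial}).
\item[(C3)] On a graph, the visit frequencies of the one-step agent approach market equilibrium prices, whether or not the requirements can be met (Theorem~\ref{thm:market}).
\end{description}
Because of (O1), the proof of (C1) does not use descent on the dual function. It shows instead that a weighted Bellman residual is dissipated along trajectories.

\subsection{Related Work}

The guarantees we know of for average-reward CRL, and for the related problem of matching a state distribution, rely on long-horizon planning. Some methods call a planner for the criterion being optimized \cite{acrl,hazan,zahavy}. Others use a finite-horizon approximation whose horizon grows with the desired accuracy \cite{chen,yubaek}. The recent state augmented method of Yu, Bae and Lee \cite{yubae} attains $\widetilde O(\sqrt T)$ regret and violation in weakly communicating models with a planning horizon of $\sqrt T$. These works treat more general constraints or objectives, and several also learn the transition law, which we do not. For complete monitoring, our results reduce the horizon to one step, whatever the accuracy and the diameter.

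A second line of work uses local counts to match a target distribution. Rotor walks \cite{rotor}, self-repellent walks \cite{doshi,hu} and true self-avoiding walks \cite{ding} do so with small fluctuations. They start from a Markov chain or sampler that already has the target as its stationary distribution. In a Markov decision process (MDP), finding such a chain is the planning problem itself. The sampler of \cite{lee} handles directed graphs by allowing jumps to previously visited vertices. Our agent is given no feasible policy and cannot jump. On a graph with a uniform target, its one-step version is the node counting walk, which has been studied for its cover and refresh times \cite{koenig,maftuleac}. We have not found a description of the long-run frequencies of this walk in the literature.

Several ideas are borrowed. Accumulated imbalances act as potentials in backpressure routing \cite{tassiulas}, and they drive greedy moment matching in herding \cite{welling}. Real-time search \cite{korf} also combines local lookahead with a stored table, which it updates by Bellman backups. We use fluid limits as in queueing theory \cite{dai}. Lemma~\ref{lem:entropy} is a quantitative form of the fact that the Donsker--Varadhan functional \cite{dv} vanishes at a stationary distribution. Exponential concentration of multipliers near a sharp minimizer was proved by Huang and Neely \cite{huang} for exact maximizers. The special role of geometric discounting in consistent planning goes back to Strotz \cite{strotz}. The Lyapunov function in Theorem~\ref{thm:market} is the objective of the convex program of Devanur, Garg and V\'egh \cite{dgv}. A different local process that finds exchange equilibria is studied in \cite{wu}.

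\section{Complete Monitoring}

Consider an MDP with states $\{1,\dots,m\}$, $m\ge2$, finitely many actions, transition probabilities $p(j|s,a)$ and an objective reward $r(s,a)\in[0,1]$. For a function $f$ of the state, write $pf(s,a)=\sum_jp(j|s,a)f(j)$. We assume throughout that the MDP is communicating \cite{puterman}. Thus there is a finite diameter $D\geq 1$ such that any state can be reached from any other in expected time at most $D$.

The requirements are numbers $c_i>0$ with $\sum_ic_i=1$, and we set $U=1/\min_ic_i$. Let $N_T(i)$ be the number of times $t<T$ with $s_t=i$. The problem is
\begin{equation}\label{eq:problem}\tag{P-MON}
\max_\pi\ \liminf_{T\to\infty}\frac1T\,\E\sum_{t<T}r(s_t,a_t)
\qquad\text{s.t.}\qquad
\liminf_{T\to\infty}\frac{\E N_T(i)}{T}\ge c_i,\quad i=1,\dots,m.
\end{equation}
Since the $c_i$ sum to one, the constraints are in effect equalities.

An \emph{occupation measure} is a distribution $x$ on state-action pairs such that $\sum_ax(j,a)=\sum_{s,a}x(s,a)p(j|s,a)$ for all $j$. Let $\calC$ be the set of state marginals of occupation measures. For $c\in\calC$, let $P^\star$ be the maximum of $x\cdot r$ over those with marginal $c$. Limit points of expected state-action frequencies are occupation measures. Hence \eqref{eq:problem} is infeasible unless $c\in\calC$, and no feasible policy earns more than $P^\star$, even with memory.

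Given a multiplier $\lambda\in\mathbb R^m$, A-CRL maximizes the long-run average of $r(s_t,a_t)+\lambda(s_{t+1})$. We replace this average by the discounted sum
\[
\E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)+\lambda(s_{t+1})\big].
\]
Let $\calT v(s)=\max_a[r(s,a)+pv(s,a)]$ be the undiscounted Bellman operator. The optimal actions of the discounted problem are those that maximize $r+pv_\lambda$, where $v_\lambda$ is the unique solution of
\begin{equation}\label{eq:v}
v_\lambda=\lambda+\gamma\calT v_\lambda .
\end{equation}
Starting from $\lambda_0=0$, the agent runs
\begin{align}
a_t&\in\argmax_a\ \big[r(s_t,a)+pv_{\lambda_t}(s_t,a)\big],\label{eq:primal}\\
\lambda_{t+1}(i)&=\lambda_t(i)-\frac{\eta}{c_i}\big(\mathbb I(s_t=i)-c_i\big).\label{eq:dual}
\end{align}
Ties may be broken by any randomized rule that depends on the past. Update \eqref{eq:dual} is the A-CRL update with epochs of length one and step sizes $\eta/c_i$. It has no projection, because the constraints are equalities. To state the result, define the Bellman residual and its weighted average,
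\begin{equation}\label{eq:phi}
\delta(v)=\calT v-v,\qquad \Phi(v)=c\cdot\delta(v).
\end{equation}
We write $\ee_i$ for the $i$-th unit vector and $\one$ for the vector of ones.

\begin{theorem}\label{thm:main}
Fix any $\gamma\in[0,1)$ and let the agent follow \eqref{eq:primal}--\eqref{eq:dual} with $\eta>0$. Consider the following assumptions.
\begin{description}
\item[(A1)] The requirements are achievable: $c\in\calC$.
\item[(A2)] They are strictly achievable: for some $\kappa\in(0,1)$ and all $i$, $(c-\kappa\ee_i)/(1-\kappa)\in\calC$.
\item[(A3)] The minimizer of $\Phi$ is unique up to an additive constant.
\end{description}
Under (A1), the trajectory is feasible:
\begin{equation}\label{eq:feas}
N_T/T\to c\quad\text{a.s.}
\end{equation}
Under (A2), the cumulative violation satisfies
\begin{equation}\label{eq:deficit}
\sup_T\E\|N_T-Tc\|_1<\infty,\qquad \|N_T-Tc\|_1=O(\log T)\quad\text{a.s.},
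\end{equation}
and there is a function $\Gamma$ with $\Gamma(\eta)\to0$ as $\eta\to0$ such that
\begin{equation}\label{eq:opt}
\liminf_{T\to\infty}\frac1T\,\E\sum_{t<T}r(s_t,a_t)\ge P^\star-\Gamma(\eta).
\end{equation}
Under (A2) and (A3), one can take $\Gamma(\eta)=Ce^{-1/(C\eta)}$. Both $\Gamma$ and $C$ depend only on the MDP, $c$ and $\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Assumption (A1) is necessary for any method. Assumption (A2) says that $c$ is interior to $\calC$ within the simplex. It implies (A1) and plays the role of strict feasibility. Assumption (A3) is generic for irreducible models (Remark~\ref{rmk:generic}).

The guarantees contain no bias due to discounting. Feasibility is exact for every $\gamma$ and $\eta$, and the loss in \eqref{eq:opt} vanishes with $\gamma$ held fixed. The constants, however, come from a compactness argument and are not explicit. Without (A3) we prove no rate for $\Gamma$.

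\subsection{The One-Step Agent}

For $\gamma=0$ we have $v_\lambda=\lambda$, so there is no planning problem to solve. Since $\lambda_t(i)=\eta\,(t-N_t(i)/c_i)$, the whole algorithm is
\begin{equation}\label{eq:onestep}
a_t\in\argmax_a\Big[r(s_t,a)-\eta\sum_jp(j|s_t,a)\frac{N_t(j)}{c_j}\Big].
\end{equation}
The agent stores one counter per state and consults the model only at its current state. It does not know $D$, $\kappa$ or a feasible policy. Appendix~\ref{app:finite} gives an explicit polynomial-time guarantee for a softmax version of \eqref{eq:onestep}.

\section{Discussions and Implications}

\subsection{Discounting and Duality}

The mechanism behind Theorem~\ref{thm:main} is easiest to see informally, in continuous time. Suppose that the agent currently follows a transition matrix $P$ and visits states according to a stationary distribution $\mu$ of $P$. With $u=\mu/c$ taken entrywise, \eqref{eq:dual} reads $\dot\lambda=\one-u$. Differentiating \eqref{eq:v} gives
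\begin{equation}\label{eq:R}
\dot\delta=(P-I)(I-\gamma P)^{-1}(\one-u)=u-Ru,
\qquad R=(1-\gamma)P(I-\gamma P)^{-1}.
\end{equation}
For every $\gamma$, the matrix $R$ is stochastic and $\mu R=\mu$. When $u>0$, Jensen's inequality yields
\[
c\cdot Ru=\sum_{i,j}\mu_iR_{ij}\frac{u_j}{u_i}
\ge\exp\Big(\sum_{i,j}\mu_iR_{ij}\log\frac{u_j}{u_i}\Big)=1=c\cdot u .
\]
Thus $\Phi$ does not increase. The discount factor affects $R$, but it does not affect this sign. Moreover, the minimum of $\Phi$ is $P^\star$ (Lemma~\ref{lem:static}). Appendix~\ref{app:main} makes the argument rigorous, allowing for a policy that switches at every step and has several recurrent classes.

\begin{remark}\label{rmk:generic}
If every stationary policy is irreducible, then (A3) holds for almost every $c$ satisfying (A2). Indeed, $P^\star$ is concave in $c$, and by Lemma~\ref{lem:static}(a) the residual of any minimizer is a supergradient. At a point of differentiability, the residuals of two minimizers $v,v'$ therefore differ by a constant. That constant is zero because $\Phi(v)=\Phi(v')$. Then $h=v-v'=\calT v-\calT v'\le Ph$, where $P$ is greedy for $v$, and irreducibility makes $h$ constant.
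\end{remark}

\subsection{Step Sizes, Horizons and Completeness}

With exact Lagrangian maximizers, changing individual step sizes only rescales the constraints. For a short-sighted agent the choice is forced. So is the way in which it weighs the future. Let $r=0$, let $w_1=1,w_2,w_3,\dots$ be nonnegative and summable, and define
\begin{equation}\label{eq:score}
Q_\lambda(s,a)=\sup\ \E\Big[\sum_{k\ge1}w_k\lambda(s_k)\ \Big|\ s_0=s,\ a_0=a\Big],
\end{equation}
where the supremum is over continuation policies. The \emph{$w$-agent} maximizes $Q_{\lambda_t}(s_t,\cdot)$ at each time $t$. The weights $w_k=\gamma^{k-1}$ give \eqref{eq:primal}. The weights $w_k=\mathbb I(k\le n)$ give receding-horizon control with horizon $n$.

\begin{theorem}\label{thm:sharp}
In each of the following cases there is an instance with $r=0$ and positive transition probabilities that satisfies (A2), but in which $N_T/T$ converges with positive probability to a distribution other than $c$.
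\begin{enumerate}[label=(\alph*)]
\item The number of states $m\ge3$, the requirements $c$ and $\gamma\in[0,1)$ are given arbitrarily. The step sizes $\eta/c_i$ in \eqref{eq:dual} are replaced by any positive $\eta_i$ for which $\eta_ic_i$ is not constant.
\item The update is \eqref{eq:dual}, and actions are chosen by a $w$-agent whose weights are not of the form $w_k=\gamma^{k-1}$ with $\gamma\in[0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Receding-horizon control with update \eqref{eq:dual} is therefore always feasible for horizon one, and for no other finite horizon. In the counterexample, the agent visits a state too often because it plans to take an attractive detour from there. On arrival, it always declines the detour.

The theorem also fails if regions may contain several states.

\begin{example}[Coarse monitoring]\label{ex:partial}
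Fix $\gamma$ and take $K\ge2$ with $\gamma^K<1-\gamma$. Two directed cycles share a hub, and each has $2K$ further states. Region $R_1$ consists of the first state of the first cycle and the last $K$ states of the second. Region $R_2$ is the rest. Let $r=0$ and $c=(1/3,2/3)$, with one multiplier per region. The cycles spend fractions $1/(2K+1)$ and $K/(2K+1)$ of their time in $R_1$, so $c$ is strictly achievable. Whenever $R_1$ is in deficit, the agent at the hub chooses the first cycle, since $1>\gamma^K/(1-\gamma)$. If it starts at the second state of that cycle, it never leaves the cycle.
\end{example}

\subsection{Unachievable Requirements and Market Prices}

Suppose the agent moves along the edges of a strongly connected directed graph and $r=0$. Rule \eqref{eq:onestep} moves it to an out-neighbor $j$ with the least $N_t(j)/c_j$. For uniform $c$ and a graph without loops, this is node counting: go to a least visited neighbor.

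\begin{corollary}
On a strongly connected directed graph, node counting visits all vertices with asymptotically equal frequency if and only if the vertices can be covered by vertex-disjoint directed cycles.
\end{corollary}
\begin{proof}
The uniform distribution is in $\calC$ exactly when the edges support a doubly stochastic matrix. By Birkhoff's theorem, this happens exactly when they support a permutation. Apply \eqref{eq:feas}, and recall that limiting frequencies always lie in $\calC$.
\end{proof}

To describe what happens for arbitrary $c$, associate a linear exchange market with the graph. Trader $i$ owns one unit of good $i$. It values a unit of good $j$ at $c_j$ if $i\to j$ is an edge, and at zero otherwise. A positive distribution $\nu$ is an \emph{equilibrium price vector} if there are payments $y_{ij}\ge0$ on the edges such that
\begin{equation}\label{eq:market}
\sum_jy_{ij}=\sum_jy_{ji}=\nu_i,\qquad
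y_{ij}>0\ \Longrightarrow\ \frac{\nu_j}{c_j}=\min_{k:\,i\to k}\frac{\nu_k}{c_k}.
\end{equation}
That is, all goods are sold and all traders spend their income on goods with the best value for money.

\begin{theorem}\label{thm:market}
For every strongly connected directed graph and every positive distribution $c$, every limit point of $N_T/T$ under \eqref{eq:onestep} with $r=0$ is an equilibrium price vector.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:market}.
\end{proof}

\section{Worked Example}

The following example can be solved by hand. Arrange states $1,\dots,m$ in a directed ring and let $c$ be uniform. The agent may stay, earning $b\in(0,1/m)$, or advance. Advancing earns $1$ on the edge from $m$ to $1$ and nothing elsewhere. If each edge is traversed with frequency $f\le1/m$, the average reward is $f+b(1-mf)$. It is thus optimal never to stay, and $P^\star=1/m$. Yet staying pays more than advancing at all states but one.

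Run \eqref{eq:onestep} from state $1$ with $\eta<(1-mb)/m^2$, breaking ties by staying. Let $d=\lfloor b/(\eta m)\rfloor+1$. The agent advances from $i<m$ exactly when $N_t(i)\ge N_t(i+1)+d$. As long as it never stays at $m$, its counts after $k$ laps satisfy $n_k(m)=k$ and
\[
n_k(i)=1+\max\{n_{k-1}(i),\,n_{k-1}(i+1)+d\},\qquad i<m.
\]
The solution is $n_k(i)=k+d\min\{k,m-i\}$. The agent does in fact never stay at $m$, because on arrival
\[
\eta m\big(N_t(1)-N_t(m)\big)\le\eta m\big(1+d(m-1)\big)\le(m-1)b+\eta m^2<1-b .
\]
After $m-1$ laps, the agent stops staying altogether and is exactly optimal. Each lap has moved information back by one state, as a sweep of value iteration would. The multipliers end up forming a ramp that rises toward the rewarding edge.

\section{Conclusions}

In complete monitoring, the multipliers of a state augmented agent can replace long-horizon planning. Any geometric discounting suffices, including one-step lookahead, provided that each deficit is measured relative to its requirement. Other step sizes, other time preferences and coarser regions can all lead to permanent violations. Two questions remain open: whether the loss in \eqref{eq:opt} is $O(\eta)$ without (A3), and whether the unsmoothed rule \eqref{eq:onestep} has a polynomial transient.

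\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\spn(f)=\max f-\min f$ and $\langle f,f'\rangle_c=\sum_ic_if(i)f'(i)$, with associated norm $\|\cdot\|_c$. Define the action gaps
\begin{equation}\label{eq:gap}
g(v)(s,a)=\calT v(s)-r(s,a)-pv(s,a)\ge0.
\end{equation}
Let $v_t=v_{\lambda_t}$, and let $\delta_t,\Phi_t,g_t$ be the values of $\delta,\Phi,g$ at $v_t$. Rule \eqref{eq:primal} says that $g_t(s_t,a_t)=0$.

The entries of $\calT v-\calT v'$ lie between $\min(v-v')$ and $\max(v-v')$. Hence $\|\delta(v)-\delta(v')\|_\infty$ and $\|g(v)-g(v')\|_\infty$ are at most $\spn(v-v')$. By \eqref{eq:v} and \eqref{eq:dual}, the sup norm and the span of $v_{t+1}-v_t$ are at most $\eta H$, where $H=U/(1-\gamma)$. Finally, since $c\cdot\lambda_t=0$,
\begin{equation}\label{eq:counts}
\eta\,\|N_{t+L}-N_t-Lc\|_1\le\spn(\lambda_{t+L}-\lambda_t)\le2\spn(v_{t+L}-v_t).
\end{equation}

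\begin{lemma}\label{lem:static}
The following hold for every $v\in\mathbb R^m$.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is an occupation measure with marginal $\mu$, then $\mu\cdot\delta(v)\ge x\cdot r\ge0$. Under (A1), $\min\Phi=P^\star$.
\item $\spn(v)\le D\max_i\delta(v)(i)$.
\item Under (A2), $\spn(v)\le D\,\Phi(v)/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Averaging \eqref{eq:gap} over $x$ gives the inequality. The linear program defining $P^\star$ has the constraints $x\geq0$, $\sum_ax(i,a)=c_i$ and $\sum_{s,a}x(s,a)p(i|s,a)=c_i$. Its dual minimizes $c\cdot(W-v)$ subject to $W(s)\ge r(s,a)+pv(s,a)$, which amounts to minimizing $\Phi$.

(b) Let $d=\max_i\delta(v)(i)$, which is nonnegative by (a). Since $r\ge0$, every action satisfies $pv(s,a)\le v(s)+d$. Travel from a minimizer of $v$ to a maximizer in expected time at most $D$, and apply optional stopping.

(c) Applying (a) to the distributions in (A2) gives $\kappa\,\delta(v)(i)\le\Phi(v)$ for all $i$. Now use (b).
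\end{proof}

\begin{lemma}\label{lem:entropy}
Let $R$ be a stochastic matrix and $\mu$ a distribution with $\|\mu R-\mu\|_1\le\xi\le1$. Then $u=\mu/c$ satisfies
\[
c\cdot(u-Ru)\le-\frac{\|u-Ru\|_c^2}{4U}+2\sqrt{U\xi}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $\xi>0$. Let $z=u+\xi\one$, whose entries lie in $[\xi,U+\xi]$, and let $\nu=\mu+\xi c$. The function $y\log y$ has second derivative at least $1/(2U)$ on $(0,2U]$. Therefore
\[
z_j-z_i-z_i\log(z_j/z_i)\ge(z_i-z_j)^2/(4U).
\]
Multiply by $c_iR_{ij}$, sum, and apply Jensen's inequality on the right to obtain
\[
c\cdot(Ru-u)-(\nu R-\nu)\cdot\log z\ge\|u-Ru\|_c^2/(4U).
\]
The vector $\nu R-\nu$ has sum zero and $\ell_1$ norm at most $3\xi$. Also $\spn(\log z)\le\log(1+U/\xi)\le\sqrt{U/\xi}$. Hence $|(\nu R-\nu)\cdot\log z|\le\frac32\sqrt{U\xi}$.
\end{proof}

Randomness enters the proof only through the following notion.

\begin{definition}
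The window $(t,L)$ is \emph{$\theta$-regular} if $L\ge1/\theta$ and
\[
\Big\|\sum_{\tau=t}^{t+\ell-1}\big(\ee_{s_{\tau+1}}-p(\cdot|s_\tau,a_\tau)\big)\Big\|_1\le\theta L\qquad\text{for all }\ell\le L.
\]
\end{definition}
For $L\ge1/\theta$, the maximal Azuma--Hoeffding inequality, applied to each coordinate, gives
\begin{equation}\label{eq:azuma}
\Pb\big((t,L)\text{ is not $\theta$-regular}\big)\le2m\exp(-2\theta^2L/m^2).
\end{equation}
On a $\theta$-regular window, for all $\ell\le L$,
\begin{equation}\label{eq:flow}
\Big\|\sum_{\tau=t}^{t+\ell-1}\big(p(\cdot|s_\tau,a_\tau)-\ee_{s_\tau}\big)\Big\|_1\le\theta L+2\le3\theta L.
\end{equation}

\subsection{Feasibility Guarantees}

Let $\omega_{t,\ell}=\max_{j\le\ell}\|\delta_{t+j}-\delta_t\|_\infty$. The central lemma says that the residual can move only at the cost of a decrease in $\Phi$.

\begin{lemma}\label{lem:diss}
For every $\epsilon>0$ there is $\theta(\epsilon)\in(0,1]$, independent of $\eta$ and of the tie-breaking rule, with the following property. On every $\theta$-regular window $(t,L)$ with $\theta\le\theta(\epsilon)$,
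\begin{equation}\label{eq:diss}
\Phi_{t+\ell}-\Phi_t\le-\frac{\omega_{t,\ell}^2}{4U^2\eta L}+\epsilon\eta L\qquad\text{for all }\ell\le L.
\end{equation}
\end{lemma}
\begin{proof}
Suppose not. Then there is a sequence of step sizes, trajectories and $(1/n)$-regular windows that violate \eqref{eq:diss}. We suppress the index $n$ on $\eta,t,L$.

For $\sigma\in\{0,1/L,\dots,1\}$, let $X^n(\sigma)(s,a)$ be the number of uses of $(s,a)$ during $[t,t+\sigma L)$, divided by $L$. Let $\Lambda^n(\sigma)$, $V^n(\sigma)$ and $W^n(\sigma)$ be the increments of $\lambda_\tau$, $v_\tau$ and $\calT v_\tau$ from time $t$ to time $t+\sigma L$, divided by $\eta L$. Let $G^n(\sigma)=g_{t+\sigma L}/(\eta L)$. Interpolate all of these linearly. Then
\begin{equation}\label{eq:G}
G^n(\sigma)(s,a)=G^n(0)(s,a)+W^n(\sigma)(s)-pV^n(\sigma)(s,a).
\end{equation}
The functions $X^n,\Lambda^n,V^n,W^n$ vanish at zero and have a common Lipschitz constant. Pass to a subsequence along which they converge uniformly to $X,\Lambda,V,W$ and each entry of $G^n(0)$ converges in $[0,\infty]$. By \eqref{eq:G}, $G^n$ converges to a nonnegative limit $G$, each entry of which is Lipschitz or identically infinite.

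Fix $\sigma\in(0,1)$ at which $X,\Lambda,V,W$ are differentiable. By \eqref{eq:flow}, $x=\dot X(\sigma)$ is an occupation measure. Let $\mu$ be its marginal and $u=\mu/c$. Equations \eqref{eq:dual} and \eqref{eq:v} give
\[
\dot\Lambda=\one-u,\qquad \dot V=\dot\Lambda+\gamma\dot W.
\]
Call $(s,a)$ \emph{tight} if $G(\sigma)(s,a)=0$. Every state has a tight action, because $\min_ag_\tau(s,a)=0$ for all $\tau$. A pair that is not tight is unused in a fixed neighborhood of $\sigma$ for large $n$, so $x(s,a)=0$. For a tight pair, $G(\cdot)(s,a)$ has a minimum at $\sigma$, so \eqref{eq:G} gives $\dot W(s)=p\dot V(s,a)$.

Consider the policy that plays $x(s,\cdot)/\mu_s$ if $\mu_s>0$, and some tight action otherwise. It uses only tight actions, so its transition matrix $P$ satisfies $\dot W=P\dot V$. It also satisfies $\mu P=\mu$. Thus $\dot V=(I-\gamma P)^{-1}(\one-u)$, and $\Delta=W-V$ satisfies $\dot\Delta=u-Ru$ with $R$ as in \eqref{eq:R}. Lemma~\ref{lem:entropy} with $\xi=0$ gives
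\[
c\cdot\dot\Delta\le-\frac{\|\dot\Delta\|_c^2}{4U}\le-\frac{\|\dot\Delta\|_\infty^2}{4U^2}.
\]
This holds for almost every $\sigma$. Integrating and using the Cauchy--Schwarz inequality,
\[
c\cdot\Delta(\sigma)\le-\frac1{4U^2}\max_{\sigma'\le\sigma}\|\Delta(\sigma')\|_\infty^2\qquad\text{for all }\sigma\in[0,1].
\]
By uniform convergence, $W^n-V^n$ satisfies the same inequality up to an additive $\epsilon$ for large $n$. Multiplying by $\eta L$ gives \eqref{eq:diss}, a contradiction.
\end{proof}

\begin{proof}[Proof of \eqref{eq:feas}]
Fix $\epsilon>0$. By \eqref{eq:azuma} and the Borel--Cantelli lemma, almost surely $(0,T)$ is $\theta(\epsilon)$-regular for all large $T$. Under (A1) we have $\Phi_T\ge0$, so Lemma~\ref{lem:diss} gives
\[
\|\delta_T-\delta_0\|_\infty^2\le4U^2\eta T\,(\Phi_0+\epsilon\eta T).
\]
As $\epsilon$ is arbitrary, $\delta_T=o(T)$ almost surely. Lemma~\ref{lem:static}(b) gives $\spn(v_T)=o(T)$, and \eqref{eq:counts} gives $\|N_T-Tc\|_1=o(T)$.
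\end{proof}

\subsection{Optimality Guarantees}

Assume (A2). Fix a minimizer $v^\star$ of $\Phi$, with residual $\delta^\star$ and gaps $g^\star$. Put $\Psi=\Phi-P^\star\ge0$, $\Psi_t=\Psi(v_t)$ and $b_t=\spn(v_t-v^\star)$. Lemma~\ref{lem:static}(c) and $P^\star\le1$ give
\begin{equation}\label{eq:coercive}
\spn(v-v^\star)\le D\,(\Psi(v)+2)/\kappa\qquad\text{for all }v.
\end{equation}
We have $r(s,a)=\delta^\star(s)-g^\star(s,a)+v^\star(s)-pv^\star(s,a)$. The last two terms telescope in expectation, so \eqref{eq:feas} yields
\begin{equation}\label{eq:loss}
\frac1T\,\E\sum_{t<T}r(s_t,a_t)=P^\star-\frac1T\,\E\sum_{t<T}g^\star(s_t,a_t)+o(1).
\end{equation}
Two lemmas control the sum on the right.

\begin{lemma}\label{lem:window}
On every $\theta$-regular window $(t,L)$,
\begin{equation}\label{eq:window}
\Psi_t+\frac1L\sum_{\tau=t}^{t+L-1}g^\star(s_\tau,a_\tau)
\le\omega_{t,L}+\frac{2b_t(b_t+b_{t+L})}{\eta L}+3\theta\,(b_t+2H\eta L).
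\end{equation}
\end{lemma}
\begin{proof}
Let $h_\tau$ be $v_\tau-v^\star$ shifted by a constant so that $c\cdot h_\tau=0$. Then $\|h_t\|_\infty\le b_t$ and $\|h_{\tau+1}-h_\tau\|_\infty\le\eta H$. Since $g_\tau(s_\tau,a_\tau)=0$,
\[
g^\star(s_\tau,a_\tau)=(\delta^\star-\delta_\tau)(s_\tau)+\big(p(\cdot|s_\tau,a_\tau)-\ee_{s_\tau}\big)\cdot h_\tau .
\]
Let $\hat\mu=(N_{t+L}-N_t)/L$. The average of the first term over the window is at most
\[
\omega_{t,L}+\hat\mu\cdot(\delta^\star-\delta_t)\le\omega_{t,L}-\Psi_t+b_t\|\hat\mu-c\|_1 ,
\]
and $\|\hat\mu-c\|_1\le2(b_t+b_{t+L})/(\eta L)$ by \eqref{eq:counts}. By summation by parts and \eqref{eq:flow}, the average of the second term is at most $3\theta(b_t+2H\eta L)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\rho\ge0$ and $K\ge1$ be such that $\spn(v-v^\star)\le K\max\{\Psi(v),\rho\}$ for all $v$. There is a constant $C$, independent of $\eta$ and of the tie-breaking rule, such that
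\[
\Pb(\Psi_t>y)\le Ce^{-y/(C\eta)}\qquad\text{for all }y\ge\rho\text{ and }t\ge C/\eta.
\]
\end{lemma}
This is proved in the next subsection. By \eqref{eq:coercive}, a suitable $K$ exists for every $\rho>0$. Under (A3) one also exists for $\rho=0$, because a convex piecewise linear function grows at least linearly away from a unique minimizer.

\begin{proof}[Proof of \eqref{eq:deficit}]
Lemma~\ref{lem:tail} with $\rho=1$ gives $\sup_t\E\Psi_t<\infty$. With the Borel--Cantelli lemma, it also gives $\Psi_t=O(\log t)$ almost surely. Apply \eqref{eq:coercive} and \eqref{eq:counts}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:opt}]
Fix $M\ge1$ and set $\rho=M^{-3}$, $\epsilon=\rho/(2M)$ and $\theta=\min\{\theta(\epsilon),M^{-2}\}$. For $\eta\le\theta$, let $L=\lceil M/\eta\rceil$, so that $M\le\eta L\le2M$.

Suppose that $\Psi_t\le\rho$ and that $(t,L)$ is $\theta$-regular. Lemma~\ref{lem:diss} gives $\Psi_{t+L}\le2\rho$ and $\omega_{t,L}\le4U/M$. By \eqref{eq:coercive}, $b_t$ and $b_{t+L}$ are at most $4D/\kappa$. The right side of \eqref{eq:window} is then at most $C'/M$, where $C'$ does not depend on $M$ or $\eta$.

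By Lemma~\ref{lem:tail} and \eqref{eq:azuma}, for $t\ge C/\eta$ the supposition fails with probability at most
\[
Ce^{-\rho/(C\eta)}+2m\,e^{-2\theta^2/(m^2\eta)},
\]
which tends to zero with $\eta$. Split time into consecutive windows of length $L$. Since $g^\star$ is bounded, the long-run loss in \eqref{eq:loss} is at most $C'/M+o(1)$ as $\eta\to0$, uniformly over tie-breaking rules. As $M$ is arbitrary, \eqref{eq:opt} follows.

Now assume (A3) as well. If $g^\star=0$, there is no loss. Otherwise let $g_{\min}$ be the least positive entry of $g^\star$. We have $g^\star(s_t,a_t)=(g^\star-g_t)(s_t,a_t)\le b_t\le K\Psi_t$. Hence
\[
\E\,g^\star(s_t,a_t)\le\|g^\star\|_\infty\,\Pb\big(\Psi_t>g_{\min}/(2K)\big),
\]
and Lemma~\ref{lem:tail} with $\rho=0$ gives the exponential bound.
\end{proof}

\subsection{Tightness of the Residual}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Set $M=48K^2$, $\alpha=1/(256U^2M)$ and $\epsilon=\alpha/(2M)$. Choose $0<\theta\le\theta(\epsilon)$ with $3\theta(K+4HM)\le1/8$. For $y\ge\max\{\rho,\eta/\theta\}$, let $L(y)=\lceil My/\eta\rceil$. Then $My\le\eta L(y)\le2My$ and $L(y)\ge1/\theta$. We claim that on a $\theta$-regular window $(t,L)$ with $L=L(y)$,
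\begin{align}
&\Psi_{t+\ell}\le\Psi_t+\alpha y\quad\text{for all }\ell\le L,\label{eq:slow}\\
&\Psi_t\le y\ \Longrightarrow\ \Psi_{t+L}\le(1-\alpha)y.\label{eq:contract}
\end{align}
Lemma~\ref{lem:diss} gives \eqref{eq:slow}, which implies \eqref{eq:contract} when $\Psi_t\le y/2$. If $y/2<\Psi_t\le y$, then $b_t\le Ky$ and $b_{t+L}\le2Ky$. So \eqref{eq:window} gives
\[
y/2\le\omega_{t,L}+6K^2y/M+y/8=\omega_{t,L}+y/4.
\]
Thus $\omega_{t,L}\ge y/4$, and \eqref{eq:diss} yields $\Psi_{t+L}\le y-2\alpha y+\alpha y$. This proves the claim.

Now fix $y\ge\max\{\rho,\eta/\theta\}$ and $t\ge8M\Psi_0/(\alpha\eta)$, noting that $\Psi_0$ does not depend on $\eta$. Define $y_j=(1-\alpha)^{-j}y$, $t_0=t$ and $t_j=t_{j-1}-L(y_j)$. Let $k$ be the last index with $t_k\ge0$. Then $t_k<L(y_{k+1})$ and
\[
t<\sum_{j=1}^{k+1}L(y_j)\le\frac{4My_k}{\alpha\eta},
\]
so $\Psi_0\le y_k/2$.

Suppose that the windows $(0,L(y_{k+1}))$ and $(t_j,L(y_j))$, $1\le j\le k$, are all $\theta$-regular. By \eqref{eq:slow}, $\Psi_{t_k}\le\Psi_0+\alpha y_{k+1}\le y_k$. Applying \eqref{eq:contract} $k$ times gives $\Psi_t\le y$. Therefore, by \eqref{eq:azuma},
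\[
\Pb(\Psi_t>y)\le2m\sum_{j\ge1}\exp\Big(-\frac{2\theta^2y_j}{m^2\eta}\Big).
\]
Since $y_j\ge y+j\alpha\eta$, this is at most $Ce^{-y/(C\eta)}$ for a suitable $C$. Enlarging $C$ covers $y<\eta/\theta$ and the lower bound on $t$.
\end{proof}

\section{Results in Finite Time}\label{app:finite}

Explicit constants are available if the one-step agent is smoothed and run in epochs of length $T_0$. Let $\lambda_0=0$, where subscripts now count epochs. In epoch $k$ the agent plays $\pi_k$ and then updates its multipliers:
\begin{equation}\label{eq:soft}
\pi_k(a|s)\propto\exp\big(\beta\,[r(s,a)+p\lambda_k(s,a)]\big),\qquad
\lambda_{k+1}=\lambda_k+\alpha(\one-\mu_k/c).
\end{equation}
Here $\mu_k$ is the empirical state distribution of epoch $k$. Let $A\ge2$ bound the number of actions per state.

\begin{theorem}\label{thm:finite}
Assume (A2) and let $\epsilon,\phi\in(0,1)$. Put $B=4D/\kappa$, $\sigma=\epsilon/(8B\sqrt U)$ and $\xi=\sigma^4/(16U)$. Run \eqref{eq:soft} for $K$ epochs with
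\[
\beta=\frac{\log A}{\sigma},\qquad
\alpha=\frac{\sigma^2}{\beta U^2},\qquad
K=\Big\lceil\frac1{\alpha\sigma^2}\Big\rceil,\qquad
T_0=\Big\lceil\frac{4m^2}{\xi^2}\log\frac{3mK}{\phi}\Big\rceil .
\]
With probability at least $1-\phi$, at time $T=KT_0$,
\[
\|N_T/T-c\|_1\le\epsilon,\qquad \frac1T\sum_{t<T}r(s_t,a_t)\ge P^\star-\epsilon .
\]
\end{theorem}
Since $m\le U$, the time $T$ is polynomial in $U$, $D$, $1/\kappa$, $\log A$, $1/\epsilon$ and $\log(1/\phi)$. It involves no mixing time. We have not optimized the exponents.

\begin{proof}
Let $P_k$ and $r_k$ be the transition matrix and mean reward vector of $\pi_k$. By the Azuma--Hoeffding inequality, outside an event of probability at most $3mK\exp(-\xi^2T_0/(2m^2))\le\phi$, every epoch satisfies $\|\mu_kP_k-\mu_k\|_1\le\xi$ and has average reward at least $\mu_k\cdot r_k-\xi$. We assume these bounds from now on.

Define
\[
\tilde\delta_k(s)=\frac1\beta\log\sum_ae^{\beta[r(s,a)+p\lambda_k(s,a)]}-\lambda_k(s),\qquad
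\tilde\Phi_k=c\cdot\tilde\delta_k .
\]
The entropy of $\pi_k(\cdot|s)$ is at most $\log A$, so
\begin{equation}\label{eq:sandwich}
\delta(\lambda_k)\le\tilde\delta_k\le r_k+P_k\lambda_k-\lambda_k+\sigma\one .
\end{equation}
In particular, $\tilde\Phi_k\ge\Phi(\lambda_k)\ge P^\star\ge0$ and $\tilde\Phi_0\le2$. Let $z_k=(I-P_k)(\mu_k/c)$. Since $\spn(\lambda_{k+1}-\lambda_k)\le\alpha U$, Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{eq:taylor}
\|\tilde\delta_{k+1}-\tilde\delta_k-\alpha z_k\|_\infty\le\beta\alpha^2U^2/8=\alpha\sigma^2/8.
\end{equation}
Together with Lemma~\ref{lem:entropy}, this yields
\[
\tilde\Phi_{k+1}-\tilde\Phi_k\le-\alpha\|z_k\|_c^2/(4U)+\alpha\sigma^2.
\]
As $1\le\alpha K\sigma^2\le2$, we obtain $\tilde\Phi_k\le4$ for $k\le K$, and $K^{-1}\sum_{k<K}\|z_k\|_c^2\le16U\sigma^2$. Lemma~\ref{lem:static}(c) and $c\cdot\lambda_k=0$ then give $\|\lambda_k\|_\infty\le\spn(\lambda_k)\le B$. Hence $\|N_T/T-c\|_1\le B/(\alpha K)\le B\sigma^2\le\epsilon$.

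By \eqref{eq:sandwich}, the average reward of epoch $k$ is at least $\mu_k\cdot\tilde\delta_k-\sigma-(B+1)\xi$. Moreover,
\[
\mu_k\cdot\tilde\delta_k=\tilde\Phi_k-\alpha^{-1}\langle\lambda_{k+1}-\lambda_k,\tilde\delta_k\rangle_c .
\]
Summation by parts, \eqref{eq:taylor} and $\|\tilde\delta_K\|_\infty\le B+2$ give
\begin{align*}
\frac1{\alpha K}\sum_{k<K}\langle\lambda_{k+1}-\lambda_k,\tilde\delta_k\rangle_c
&=\frac1{\alpha K}\Big(\langle\lambda_K,\tilde\delta_K\rangle_c-\sum_{k<K}\langle\lambda_{k+1},\tilde\delta_{k+1}-\tilde\delta_k\rangle_c\Big)\\
&\le B(B+2)\sigma^2+B\big(4\sqrt U\sigma+\sigma^2\big).
\end{align*}
Since $B\ge4$, the total loss relative to $P^\star$ is at most $\sigma+3B^2\sigma^2+4B\sqrt U\sigma\le\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In both cases $\lambda_t(i)=\eta_i(c_it-N_t(i))$ for some positive $\eta_i$, and the agent maximizes a score of the form \eqref{eq:score}. This score is positively homogeneous in $\lambda$. Since $w$ is summable, it is jointly continuous in $\lambda$ and the transition probabilities.

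\begin{lemma}\label{lem:trap}
Suppose that all transition probabilities are positive. Let $\pi$ and $\pi'$ be deterministic policies with stationary distributions $\mu$ and $c$, where $\mu\ne c$. Put $\bar\lambda(i)=\eta_i(c_i-\mu_i)$. If $\pi(s)$ is the unique maximizer of $Q_{\bar\lambda}(s,\cdot)$ for every $s$, then actions with positive transition probabilities can be added so that (A2) holds and $N_T/T\to\mu$ with positive probability.
\end{lemma}
\begin{proof}
Let $P'$ be the transition matrix of $\pi'$, and choose a state $o$ with $\pi(o)\ne\pi'(o)$. At $o$, add $m$ actions with laws $(1-\xi)P'(o,\cdot)+\xi\ee_j$. For small $\xi>0$, continuity keeps $\pi$ the unique maximizer. For any distribution $\nu$ near $c$, the vector
\[
P'(o,\cdot)+\frac{\nu-\nu P'}{\xi\nu_o}
\]
is a distribution. Mixing the new actions with these weights, and following $\pi'$ elsewhere, makes $\nu$ stationary. This proves (A2).

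By homogeneity and continuity, there is $\epsilon>0$ such that the agent follows $\pi$ whenever $\|N_t/t-\mu\|_1\le\epsilon$. Consider the Markov chain of $\pi$. By the ergodic theorem, there is a finite prefix $s_0,\dots,s_{t_1}$ such that, conditionally on it, this inequality holds for all $t\ge t_1$ with positive probability. The agent produces the same prefix with positive probability. From then on it has the law of that chain until the inequality first fails. The claim follows.
\end{proof}

\begin{proof}[Proof of (a)]
Relabel the states so that $\eta_1c_1>\eta_2c_2$, and fix $k$ with $1<k<\eta_1c_1/(\eta_2c_2)$. Define
\[
\mu_1=(1+\epsilon)c_1,\qquad\mu_2=(1+k\epsilon)c_2,\qquad\mu_i=c_i-\ell/\eta_i\quad(i\ge3),
\]
where $\ell>0$ makes the entries sum to one and $\epsilon>0$ is small enough that they are positive. Then $\mu_2/\mu_1>c_2/c_1$ and
\[
\bar\lambda(1)<\bar\lambda(2)<0<\bar\lambda(3)=\dots=\bar\lambda(m).
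\]

For a positive distribution $\nu$, define a kernel $P^{\nu,\zeta}$ as follows. With probability $\zeta$, draw the next state from $\nu$. Otherwise, draw it from $\nu$ conditioned on $\{1,2\}$ if the current state is $1$ or $2$, and stay put if it is not. This kernel preserves $\nu$. Give the MDP two actions, with kernels $P=P^{\mu,\zeta^2}$ and $P'=P^{c,\zeta}$.

Let $v=(I-\gamma P)^{-1}\bar\lambda$. As $\zeta\to0$, it converges to a vector $v^0$ with
\[
v^0(1)<v^0(2)<0<v^0(3)=\dots=v^0(m).
\]
Indeed, the limiting kernel has equal first and second rows supported on $\{1,2\}$, and it fixes the other states. At states $1$ and $2$,
\[
Pv-P'v\to\Big(\frac{\mu_2}{\mu_1+\mu_2}-\frac{c_2}{c_1+c_2}\Big)\big(v^0(2)-v^0(1)\big)>0 .
\]
At a state $i\ge3$, $(Pv-P'v)(i)/\zeta\to v^0(i)-c\cdot v^0>0$. So $Pv>P'v$ everywhere for small $\zeta>0$. Hence $v$ solves \eqref{eq:v} for $\bar\lambda$, and the first action is the unique maximizer at every state. Apply Lemma~\ref{lem:trap}.
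\end{proof}

\begin{proof}[Proof of (b)]
By homogeneity we may take $\eta=1$. Since $w$ is not geometric, $w_{K+1}\ne w_2w_K$ for some $K\ge2$. The vectors $(w_k)_{k\le K}$ and $(w_{k+1})_{k\le K}$ are then linearly independent. So there is $y\in[-\frac12,\frac12]^K$ with
\[
\sum_{k\le K}w_ky_k>0,\qquad f:=-\sum_{k\le K}w_{k+1}y_k>0.
\]
Fix $0<\epsilon<\min\{1,f/2\}$.

The states are $o,x,x'$ and two deterministic paths $X_1\to\dots\to X_K\to o$ and $Y_1\to\dots\to Y_K\to o$. State $x'$ leads to $X_1$. At $x$ the agent chooses between $X_1$ and $Y_1$. Let $A_0=B_0=0$, $A_k=4^k(1+y_k)$ and $B_k=4^k$. Both sequences are increasing. For small $\zeta>0$, state $o$ has two actions:
\begin{itemize}
\item Action $a$ enters $Y_k$ with probability $\zeta(A_k-A_{k-1})$. It divides the remaining probability between $x$ and $x'$ in the ratio $(1+\epsilon):(1-\epsilon)$.
\item Action $b$ enters $Y_k$ with probability $\zeta(B_k-B_{k-1})$. It divides the remaining probability equally between $x$ and $x'$.
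\end{itemize}
Let $\pi$ and $\pi'$ play $a$ and $b$ respectively at $o$, and let both choose $X_1$ at $x$. Both chains are irreducible. Call their stationary distributions $\mu$ and $c$.

Between returns to $o$, the expected number of visits to $Y_k$ is $\zeta A_k$ under $\pi$ and $\zeta B_k$ under $\pi'$. Both mean return times tend to $K+2$ as $\zeta\to0$. Therefore $\bar\lambda=\one-\mu/c$ converges to the vector $\lambda^0$ that equals $-y_k$ at $Y_k$, $-\epsilon$ at $x$, $\epsilon$ at $x'$, and zero elsewhere.

Evaluate the scores at $\zeta=0$ and $\lambda^0$. Competing routes then reach $o$ at the same time, so later terms cancel. At $x$, choosing $X_1$ beats choosing $Y_1$ by $\sum_kw_ky_k>0$. Seen from $o$, however, the best continuation from $x$ is $Y_1$, and it is worth $f$. Thus $a$ beats $b$ by $\frac\epsilon2(f-2\epsilon)>0$.

By continuity, for small $\zeta>0$ we have $\mu\ne c$ and $\pi$ is the unique maximizer of $Q_{\bar\lambda}$. Fix such a $\zeta$. Mix every transition with the uniform distribution, and redefine $\mu$ and $c$ accordingly. For a small enough mixing weight, both properties persist. Apply Lemma~\ref{lem:trap}.
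\end{proof}

\section{Proof of Theorem~\ref{thm:market}}\label{app:market}

\begin{proof}
Suppose that $N_{T_k}/T_k\to\nu$. For $\sigma\in[0,1]$, take the number of traversals of $i\to j$ before time $\sigma T_k$ and divide it by $T_k$. Along a subsequence, these functions converge uniformly to nondecreasing Lipschitz functions $Y_{ij}(\sigma)$. Define
\[
n_i=\sum_jY_{ij}=\sum_jY_{ji},\qquad \ell_i=\min_{j:\,i\to j}n_j/c_j .
\]
Then $\sum_in_i(\sigma)=\sigma$, $n(1)=\nu$, and each $\ell_i$ is nondecreasing and Lipschitz. By \eqref{eq:onestep}, $Y_{ij}$ is locally constant wherever $n_j/c_j>\ell_i$.

Considering the first time at which $Y_{ij}$ reaches its current value shows that $Y_{ij}\le c_j\ell_i$. Summing over $j$ gives $n_i\le\ell_i$, and hence $n_i\le Un_j$ on every edge $i\to j$. By strong connectivity, every $n_i(\sigma)$ and $\ell_i(\sigma)$ is within a constant factor of $\sigma$. Consequently
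\[
F(\sigma)=\sum_{i\to j}Y_{ij}\log\frac{n_j}{c_j\ell_i}
\]
is a sum of nonnegative terms, is locally Lipschitz on $(0,1]$, and tends to zero as $\sigma\to0$.

Fix $\sigma\in(0,1)$ at which all $Y_{ij}$ and $\ell_i$ are differentiable, and put $f_i=\dot n_i/n_i$. If $\dot Y_{ij}>0$, then $f_i,f_j>0$ and the nonnegative function $n_j/c_j-\ell_i$ vanishes at $\sigma$. In that case the logarithm in $F$ is zero and $\dot\ell_i/\ell_i=f_j$. Also $n_i=\sum_j\dot Y_{ij}/f_i$ whenever $\dot n_i>0$. Dropping the other indices $i$ from the subtracted sum, we get
\[
\dot F=1-\sum_in_i\frac{\dot\ell_i}{\ell_i}
\le1-\sum_{\dot Y_{ij}>0}\dot Y_{ij}\frac{f_j}{f_i}
\le1-\sum_{\dot Y_{ij}>0}\dot Y_{ij}\big(1+\log f_j-\log f_i\big)=0.
\]
The last equality holds because $\dot Y$ is a circulation of total mass one. Hence $F(1)=0$, and $y=Y(1)$ satisfies \eqref{eq:market}.
\end{proof}

\end{document}
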